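# The worst-case height of the recursive deterministic perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Tajine and Elizondo (1998) showed that any two disjoint classes with $n$ patterns in all can be separated by a recursive deterministic perceptron (RDP) with at most $n-1$ neurons. We determine the optimal bound exactly for almost every $n$. We prove that $k$ neurons always suffice when $n\le k(k+1)/2-30$, and that they do not always suffice when $n\ge k(k+1)/2+2$. The worst-case number of neurons is therefore exactly $\lceil(\sqrt{8n-7}-1)/2\rceil$, except possibly for 31 values of $n$ near each triangular number. No assumption is made on the dimension, position or spacing of the patterns. For patterns in general position in $\mathbb R^d$, we determine the worst-case number of neurons to within 3, for all $n$ and $d$. The upper bounds come from explicit growing methods, and the lower bounds hold for every feedforward threshold network.

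*Keywords:* Classification problems; General position; Growing methods; Linear separability; Memory capacity; Recursive deterministic perceptron

## 1. Introduction

A single threshold neuron solves only linearly separable (LS) classification problems. The RDP of Tajine and Elizondo (1998) handles non-linearly separable (NLS) problems by adding intermediate neurons (INs) one at a time, each connected to the inputs and to all earlier INs. Their Theorem 15 bounds the number of steps of this construction linearly in the number $n$ of patterns. We ask for the best possible bound.

The idea of our constructions is that the earlier INs divide the patterns into cells, and a new IN can apply a different threshold in each cell. For example, take the points $1,\dots,8$ of the real line, with alternating classes. The three neurons

$$y_1=[x>4.5],\qquad y_2=[x>2.5+4y_1],\qquad y_3=[x>1.5+4y_1+2y_2]$$

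separate them, since $y_3=1$ exactly on the even points. This familiar network exploits the regular spacing: the four thresholds of $y_3$ depend on only three parameters. We show that, for badly spaced points, the $i$th neuron can make at most $i$ new cuts between consecutive points. We also show that, for any spacing, a correct network can attain the resulting total $1+2+\dots+k$ up to a bounded number of cuts.

Several authors have studied the size of threshold networks for a given training set. Baum (1988) showed that about $n/d$ hidden neurons suffice for patterns in general position in $\mathbb R^d$, by enclosing $d$ patterns at a time in a thin slab. Sontag (1991) showed that direct connections from the inputs to the output double the classification power of one hidden layer. The sequential methods of Marchand et al. (1990), further studied by Anthony (2004), repeatedly cut off patterns of a single class. For fixed $d$, these methods give a number of neurons linear in $n$. We use both the slabs and the sequential cuts.

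Vershynin (2020) and Rajput et al. (2021) considered deep layered networks and normalized patterns at mutual distance at least $\delta$. The second paper obtains $O(\sqrt n\log^2n+\delta^{-1}\log^2n)$ neurons. For the RDP, whose neurons may all read the input, our bounds have no logarithmic factor and no dependence on $\delta$.

For the full Boolean cube, where $n=2^d$, Nechiporuk (1964) found the order of the number of threshold neurons required, and Lupanov (1973) found the asymptotic value $2\sqrt{2^d/d}$. The use of earlier neurons as an address that selects a stored threshold comes from this literature; see also Siu et al. (1991). The use of a large weight to make the later neurons of a chain fire appears in Rojas (2025).

In the other direction, Sontag (1997) showed that suitable analytic classifiers with $W$ parameters fail to shatter some open set of samples of size $2W+2$, with a slightly weaker result in the piecewise analytic case. Kowalczyk (1994) obtained related limits for layered threshold networks. Our lower bound for the RDP has no factor 2. Kong et al. (2025) estimate the VC dimension of threshold networks with skip connections, which concerns the most favourable set of patterns rather than the least favourable one.

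The rest of the paper has five sections. Section 2 gives notation and definitions. Section 3 presents two transformation algorithms. Section 4 gives the lower bound and the main result, Theorem 11. Section 5 contains a numerical comparison, and Section 6 some concluding remarks. The proofs are in Appendix A.

## 2. Background

### 2.1. Preliminaries

Throughout, $X$ and $Y$ are disjoint finite subsets of $\mathbb R^d$, $S=X\cup Y$, and $n=\mathrm{Card}(S)\ge2$. The indicator of a set $C$ is $\mathbf 1_C$, and $[E]$ is 1 if the statement $E$ holds and 0 otherwise. We write $\bar j\in\{0,1\}$ for the parity of $j$, and $a_+$ for $\max(a,0)$. If a function $\theta$ is constant on $C$, its value there is $\theta(C)$. Empty sums are zero. For $r\ge1$ put

$$W_r(k)=kr+\frac{k(k-1)}2,$$

$$\kappa_r(n)=\min\{k\ge 1: W_r(k)\ge n-1\}=\Big\lceil\sqrt{(r-\tfrac12)^2+2(n-1)}-r+\tfrac12\Big\rceil .$$

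### 2.2. Some definitions and properties

**Definition 1.** *An RDP of height $k$ on $\mathbb R^d$ is a sequence of neurons $y_i=[f_i>0]$, $1\le i\le k$, where $f_i$ is an affine function of the input plus a linear combination of $y_1,\dots,y_{i-1}$. It separates $X$ and $Y$ if no $f_i$ vanishes at a point of $S$, and $y_k$ equals 1 on one class and 0 on the other.*

Tajine and Elizondo allow any two output values for each neuron, which gives the same model after an affine change of the weights. As in their paper, the height includes the output neuron. Every feedforward threshold network with $k$ neurons and one output is an RDP of height $k$. The number $W_d(k)$ counts its possible connections, biases excluded.

During a construction, we call a function on $S$ *available* if it is an affine function plus a linear combination of the neurons already built. Any available function with no zero on $S$ defines a new neuron.

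**Definition 2.** *Let $1\le r\le d$. The set $S$ is in $r$-general position if each of its subsets with at most $r+1$ points is affinely independent. $H_r(n)$ is the least $k$ such that every division into two classes of at most $n$ points in $r$-general position is separated by an RDP of height at most $k$.*

The case $r=1$ places no restriction on $S$, and $r=d$ is the usual general position.

**Proposition 3.** *If $S$ is in $r$-general position, some linear map $\mathbb R^d\to\mathbb R^r$ is injective on $S$ and has an image of $S$ in $r$-general position. Consequently, $H_r(n)$ does not depend on $d\ge r$.*

## 3. NLS to LS transformation algorithms

The specialized algorithm of Tajine and Elizondo selects subsets of a single class. On alternating points of a line, the points not yet selected have identical added components, so each step can select only one end point. The resulting height is at least $n-1$. Our algorithms therefore select subsets that meet both classes.

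### 3.1. The general transformation step

It is convenient to number the steps downwards from $T$, so that step 1 builds the output neuron.

**Definition 4.** *A schedule for the steps $T,T-1,\dots,j_0$ consists of:*

- *a partition of $S$ into initial cells, two of which, $U_0$ and $U_1$, are called reservoirs;*
- *a partition of $U_0\cup U_1$ into blocks $B_j\subseteq U_{\bar j}$, for $j_0\le j\le T$;*
- *a rank function $\rho:S\to\{0,\dots,T\}$ such that $\rho<j$ on $B_j$.*

*Parts may be empty. The ordinary cells are the blocks and the initial cells other than the reservoirs. An ordinary cell is open at step $j$ unless it is a block $B_i$ with $i\le j$. For $j_0\le j\le T$, the target of step $j$ is the $\{0,1\}$-valued function*

$$z_j=\mathbf 1_{B_j}+[\rho\ge j].$$

Thus step $j$ cuts the points of rank $j$ from all open cells at once. It also marks one new block, which provides one more independent threshold at later steps. For $j_0-1\le j\le T$ and any reals $w_i$,

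$$\sum_{i>j}w_iz_i(x)=\sum_{i>j}w_i\mathbf 1_{B_i}(x)+\sum_{i=j+1}^{\rho(x)}w_i. \tag{1}$$

Take a linear form $\ell$ and a threshold $t(C)$ for each cell $C$ open at step $j$. Take also a function $\theta$, constant on each initial cell, with $\theta(C)=t(C)$ on the ordinary initial cells. Define

$$w_i=t(B_i)-\theta(U_{\bar i})\quad(i>j),\qquad f=\theta+\sum_{i>j}w_iz_i-\ell. \tag{2}$$

By (1), every point $x$ of an open cell $C$ satisfies

$$f(x)=t(C)-\ell(x)+\sum_{i=j+1}^{\rho(x)}w_i. \tag{3}$$

**Proposition 5.** *Let $j_0\le j\le T$, and let $\theta,z_T,\dots,z_{j+1}$ be available. Assume that:*

1. *in each open cell $C$, $t(C)-\ell$ is positive where $\rho=j$ and negative where $\rho<j$;*
2. *$\theta-\ell$ is positive on $B_j$ and negative on the blocks $B_i$ with $i<j$;*
3. *the right side of (3) is positive where $\rho>j$.*

*Then $f$ defines a neuron with output $z_j$.*

### 3.2. The algorithm for patterns in general position

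We use the following form of Baum's slab construction.

**Proposition 6.** *Let $S\subset\mathbb R^r$ be in $r$-general position, and let $Z\subseteq S$. There exist a linear form $\ell$, injective on $S$, and numbers $t<t'$ outside $\ell(S)$, such that $\ell>t$ on $Z$, and the slab $\{t<\ell<t'\}$ contains $\min(r,\mathrm{Card}(Z))$ points of $Z$ and no other point of $S$.*

Table 1 describes the algorithm. The reservoir that supplies no block at a given step is left uncut. Its threshold is then free, and we use it to obtain condition 3 of Proposition 5.

**Table 1.** Transformation algorithm for patterns in general position

> *Data:* $S\subset\mathbb R^r$ in $r$-general position, and $q\ge1$ with $\mathrm{Card}(X)\le qr+q^2$.
>
> **1.** Order $S$ by an injective linear form. Cut it into consecutive cells $U_0,U_1,A,A'$ containing at most $\binom q2,\binom q2,qr,q$ points of $X$, respectively. Omit $A'$ if $\mathrm{Card}(X)\le qr+q(q-1)$. Take $U_0=U_1=\varnothing$ if $q=1$. Put $T=2q$ and $j_0=2$.
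>
> **2.** For $s=q,q-1,\dots,1$:
>
> (a) Apply Proposition 6 to the unranked points of $A\cap X$, obtaining $\ell_s$ and $t_{2s}(A)<t_{2s-1}(A)$.
>
> (b) For every other cell $C$ open at step $2s$, choose $t_{2s}(C)<t_{2s-1}(C)$ outside $\ell_s(S)$ so as to enclose only the $\ell_s$-lowest unranked point of $C\cap X$. If there is none, take both below $\ell_s(S)$.
>
> (c) In each cell $C$ of (a) and (b), give rank $2s$ to the unranked points with $\ell_s<t_{2s}(C)$. Give rank $2s-1$ to the unranked points between the two thresholds.
>
> (d) For $j\in\{2s,2s-1\}$ with $j\ge2$, let $B_j$ be the longest $\ell_s$-initial segment of the unused part of $U_{\bar j}$ containing at most $s-1$ points of $X$. Take $t_{2s-1}(B_{2s})$ below $\ell_s(S)$.
>
> **3.** Give rank 0 to all remaining points.
>
> **4.** Build the neurons for the cuts of stage 1, then $z_T,\dots,z_2$, and then the output neuron. The weights are given in the proof of Theorem 7.

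**Theorem 7.** *Let $S$ be in $r$-general position, let $p$ be the size of the smaller class, and let $q\ge1$.*

- *If $p\le qr+q(q-1)$, an RDP of height at most $2q+2$ separates $X$ and $Y$.*
- *If $p\le qr+q^2$, an RDP of height at most $2q+3$ separates $X$ and $Y$.*

### 3.3. The algorithm for arbitrary patterns

#### 3.3.1. Description of the algorithm

For $r=1$, the previous algorithm falls short of $k(k+1)/2$ patterns by an amount linear in the height $k$. To reduce this loss to a constant, we must overcome two obstacles.

The first is the free threshold, which costs one cut at every step. We instead let the thresholds of four ordinary cells determine it, through a linear relation that always gives it a suitable value.

The second is parity. If every block boundary is to separate opposite classes, successive blocks of odd length must carry opposite class patterns. We postpone this discrepancy and correct it with the last four neurons, which continue to make cuts as they do so.

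By Proposition 3 we may assume that $S\subset\mathbb R$. Let $k\ge11$ and $T=k-5$, and let $e$ be the even member of $\{T,T+1\}$. We divide the line into consecutive intervals called *slots*, and group them from left to right into seven initial cells:

| Cell | $C_1$ | $C_2$ | $U_0$ | $U_1$ | $P$ | $C_3$ | $C_4$ |
|---|---|---|---|---|---|---|---|
| Contents | $e$ slots | $e$ slots | the $B_j$, $j$ even | the $B_j$, $j$ odd | $e-4$ slots | $e$ slots | $e$ slots |

Here $j_0=5\le j\le T$. In each reservoir the indices of the blocks decrease from left to right. The block $B_j$ has $j$ slots, except that the leftmost block of $U_1$ loses one slot if this is needed to give $U_1$ an even number of slots. The total number $N$ of slots satisfies

$$N\ge5T-4+\Big(\frac{T(T+1)}2-10\Big)-1=\frac{k(k+1)}2-30. \tag{4}$$

The rank of a point is the number of slots of its ordinary cell lying to the right of its own slot, increased by 4 if the cell is $P$. Then $\rho\le T$ everywhere and $\rho<j$ on $B_j$, so this is a schedule.

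**Proposition 8.** *Five neurons suffice to make available every function $\theta$ that is constant on the seven initial cells and satisfies*

$$\theta(U_0)+\theta(U_1)+\theta(P)=\theta(C_1)+\theta(C_2)+\theta(C_3). \tag{5}$$

**Table 2.** Transformation algorithm for arbitrary patterns

> *Data:* $k\ge11$, and $S\subset\mathbb R$ with $n\le N$.
>
> **1.** Append dummy patterns on the right until $S$ has exactly $N$ maximal runs of one class. Choose $b_0<\dots<b_N$ so that the slots $(b_{i-1},b_i)$ contain these runs.
>
> **2.** Reflect the line if necessary, renumbering the $b_i$, so that
> $$b_{N-e}-b_{N-3e+4}\le b_{3e-4}-b_e. \tag{6}$$
> Form the cells and ranks described above.
>
> **3.** Build the five neurons of Proposition 8.
>
> **4.** For $j=T,T-1,\dots,5$, build the neuron (2) with $\ell(x)=x$ and these choices:
>
> (a) For each open cell $C$, $t(C)$ is the endpoint of a slot of $C$ such that, on $C$, $x<t(C)$ if and only if $\rho(x)\ge j$.
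>
> (b) $\theta(U_{\bar j})$ is the right endpoint of $B_j$.
>
> (c) The value of $\theta$ on the other reservoir is determined by (5).
>
> **5.** Build the four final neurons given in the proof of Theorem 9.

Reflection exchanges the two sides of (6), so stage 2 can always be carried out.

**Theorem 9.** *Any two disjoint classes in $\mathbb R^d$ with at most $k(k+1)/2-30$ patterns in all are separated by an RDP of height at most $k$.*

#### 3.3.2. Example

Let $k=13$, so that $T=e=8$ and $N=62$, and suppose that $b_i=i$. The cells $C_1,C_2,B_8,B_6,B_7,B_5,P,C_3,C_4$ end at $8,16,24,30,37,42,46,54,62$.

At step 6, the thresholds of $C_1,C_2,P,C_3$ are $2,10,44,48$. Relation (5) gives $\theta(U_0)+\theta(U_1)=16$. Since $\theta(U_0)=30$, we get $\theta(U_1)=-14$. The thresholds of $B_7$ and $B_8$ are 31 and 18, so $w_7=45$ and $w_8=-12$. Although $w_8$ is negative, the partial sums $w_7$ and $w_7+w_8$ are positive. The neuron therefore fires exactly on $B_6$ and on the points of rank at least 6.

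## 4. Optimality of the algorithms

**Theorem 10.** *Let $\gamma(\xi)=(\xi,\xi^2,\dots,\xi^r)$ and $\Lambda=2rn\cdot n!\,(2r^2)^{r^2}$. The points $\gamma(\Lambda^j)$, $1\le j\le n$, are in $r$-general position. If they are classified by the parity of $j$, the height $k$ of every RDP separating the two classes satisfies $W_r(k)\ge n-1$.*

Theorems 7, 9 and 10 together give the main result.

**Theorem 11.** *For all $n\ge2$ and $r\ge1$,*

$$\kappa_1(n)\le H_1(n)\le\kappa_1(n+31),\qquad \kappa_r(n)\le H_r(n)\le\kappa_r(n)+3.$$

*In particular,*

$$H_1(n)=k\qquad\text{whenever}\qquad \frac{k(k-1)}2+2\le n\le\frac{k(k+1)}2-30 .$$

*Thus $H_1(n)=\lceil(\sqrt{8n-7}-1)/2\rceil$ for all but $O(\sqrt m)$ of the integers $n\le m$. For every $n\ge437$, $H_1(n)$ exceeds this value by at most 1.*

## 5. Comparison with other growing methods

Table 3 compares Theorem 11 with the bound $n-1$ of Tajine and Elizondo for $r=1$, and with Baum's construction, output neuron included, for $r>1$. All entries are worst-case values.

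**Table 3.** Height required for $n$ patterns in $r$-general position

| $n$ | $r$ | Tajine–Elizondo or Baum | $H_r(n)$ |
|---|---|---|---|
| $10^3$ | 1 | 999 | 45 |
| $10^4$ | 1 | 9 999 | 141 or 142 |
| $10^5$ | 1 | 99 999 | 447 |
| $10^6$ | 1 | 999 999 | 1414 |
| $10^6$ | 100 | 10 001 | 1319 to 1322 |
| $10^6$ | 1000 | 1001 | 733 to 736 |

## 6. Discussion and concluding remarks

The largest number of arbitrary patterns that $k$ threshold neurons can always classify lies between $k(k+1)/2-30$ and $k(k+1)/2+1$. For patterns in general position, the rule of one pattern per connection gives the worst-case height to within three neurons. Neither algorithm searches for an LS subset of maximum cardinality, the problem whose decision version Tajine and Elizondo proved NP-complete.

These results concern exact classification of the training set with unrestricted real weights. They give no guarantee on generalization, and particular data sets may admit much smaller networks.

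The following problems remain open:

- Decide whether $H_1(n)=\kappa_1(n)$ also holds for the 31 remaining values of $n$ near each triangular number.
- Close the gap of three neurons for $r\ge2$.
- Obtain bounds of the same precision for more than two classes.

## Appendix A

Since $S$ is finite, a sufficiently large positive number $M$ can be chosen separately for each neuron below.

**Proof of Proposition 3:**

For a fixed affinely independent set of at most $r+1$ points, the linear maps to $\mathbb R^r$ that destroy its independence form a proper algebraic subset of the space of linear maps. Choose a map outside the finitely many such subsets arising from $S$. It is injective on $S$, because pairs are among the sets considered.

Composing an RDP on $\mathbb R^r$ with this map gives an RDP on $\mathbb R^d$ of the same height. Conversely, an RDP on $\mathbb R^d$ restricts to one on an embedded copy of $\mathbb R^r$. □

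**Proof of Proposition 5:**

On an open cell, the sum in (3) is empty where $\rho\le j$. By conditions 1 and 3, $f$ is positive there when $\rho\ge j$ and negative when $\rho<j$.

On a block $B_i$ with $i\le j$ we have $\rho<j$, so $z_T,\dots,z_{j+1}$ vanish and $f=\theta-\ell$. Condition 2 gives the required sign. □

**Proof of Proposition 6:**

If $Z$ is empty, take any $\ell$ injective on $S$, and take $t<t'$ below $\ell(S)$.

If $\mathrm{Card}(Z)>r$, the convex hull of $Z$ has dimension $r$. Take the hyperplane of one of its facets. By general position it contains exactly $r$ points of $Z$ and no other point of $S$.

If $1\le\mathrm{Card}(Z)\le r$, the affine hull of $Z$ contains no other point of $S$. Take a hyperplane containing $Z$ and avoiding $S\setminus Z$.

In the last two cases, write the hyperplane as $\{\ell=c\}$ with $\ell\ge c$ on $Z$. Choose $t<c<t'$ so that $[t,t']$ contains no other value of $\ell$ on $S$. A small perturbation makes $\ell$ injective on $S$ and preserves all inequalities with $t$ and $t'$. □

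**Proof of Theorem 7:**

Assume that $X$ is the smaller class and, by Proposition 3, that $S\subset\mathbb R^r$. Apply Table 1.

*The schedule.* Each reservoir contains at most $\sum_{s=2}^q(s-1)$ points of $X$, so its blocks exhaust it. The two blocks formed in round $s$ receive ranks only in later rounds, so their ranks are at most $2s-2$. We therefore have a schedule.

Each of these blocks has at most $s-1$ points of $X$, and each of the $s-1$ later rounds ranks one of them while any remain. Likewise, all points of $X$ in $A$ and $A'$ are ranked in stage 2. By stages 2(a) and 2(b), points given rank $2s$ belong to $Y$, and points given rank $2s-1$ belong to $X$. Hence $X$ is exactly the set of points of odd rank.

*The intermediate neurons.* Two neurons, or three if $A'$ is present, make every function constant on the initial cells available. At step $j\ge2$, use (2) with the form $\ell=\ell_{\lceil j/2\rceil}$ and the thresholds $t_j(C)$. Choose $\theta(U_{\bar j})$ above the values of $\ell$ on $B_j$ and below its values on the later blocks of that reservoir. Put $\theta=-M$ on the other reservoir.

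Conditions 1 and 2 of Proposition 5 hold by construction. Each $w_i$ is either independent of $M$ or equal to $M$ plus a constant, and $w_{j+1}$ is of the second kind. Every nonempty sum in (3) therefore tends to $+\infty$ with $M$, which gives condition 3. This builds $z_T,\dots,z_2$.

*The output neuron.* By (1), the following functions are available:

$$\sigma=\sum_{i\ge2}z_i-\mathbf 1_{U_0}-\mathbf 1_{U_1}=(\rho-1)_+,$$

$$\pi=\sum_{i\ge2}(-1)^iz_i-\mathbf 1_{U_0}+\mathbf 1_{U_1}=[\rho\ge2\text{ and }\rho\text{ is even}].$$

The function $g=\sigma-2q\pi$ vanishes at ranks 0 and 1. It is positive at the other odd ranks and negative at the other even ranks.

Let $h$ be the function (2) for $j=1$, with form $\ell_1$, thresholds $t_1(C)$, and $\theta=0$ on both reservoirs. By (3), $h$ is positive at rank 1 and negative at rank 0. Hence $h+Mg$ is positive on $X$ and negative on $Y$. The height is $2q+2$ without $A'$, and $2q+3$ with it. □

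**Proof of Proposition 8:**

Write $C^-$ and $C^+$ for the left and right endpoints of a cell $C$, and put $G=C_2\cup U_0\cup U_1$. Each of the five neurons has the form $[\theta-x>0]$.

1. The constant $\theta=C_4^-$ gives the output $1-\mathbf 1_{C_4}$.
2. The constant $\theta=P^-$ gives $\mathbf 1_{C_1\cup G}$.
3. The values $C_1^+$ on $C_1\cup G$, $P^+$ on $P\cup C_3$, and $C_4^-$ on $C_4$ give $\mathbf 1_{C_1\cup P}$.
4. The values $U_0^+$ on $G$, $-M$ on $C_1\cup C_3\cup C_4$, and $-2M-U_0^+$ on $P$ give $\mathbf 1_{C_2\cup U_0}$.
5. The values $C_2^+$ on $C_2\cup U_0$, $U_1^+$ on $U_1$, $-M$ on $C_1\cup C_3\cup C_4$, and $-2M-U_1^+$ on $P$ give $\mathbf 1_{C_2\cup U_1}$.

We check that each $\theta$ is available when it is used. The constant 1 and all five outputs satisfy (5). They are linearly independent, since each output distinguishes two cells that no earlier output distinguishes. Counting dimensions, the span of 1 and the outputs built so far is:

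- after two neurons, all functions constant on $C_1\cup G$, on $P\cup C_3$ and on $C_4$;
- after three, all solutions of (5) that are constant on $G$;
- after four, all solutions of (5) with $\theta(C_2)=\theta(U_0)$;
- after five, all solutions of (5).

The functions used in items 3, 4 and 5 belong to the first three of these spaces, respectively. □

**Proof of Theorem 9:**

For $k\le7$ there is nothing to prove. For $k=8,9$ we have $n\le15$, and for $k=10$ we have $n\le25$. Theorem 7 with $r=1$ covers these cases, using $q=3$ and $q=4$ respectively. Let $k\ge11$. By Proposition 3 and (4), we may apply Table 2.

*1. The classes in terms of the ranks.* Let $\lambda(x)\in\{0,1\}$ be the parity of the number of slots to the right of the slot of $x$. The classes alternate between slots, so it suffices to compute $\lambda$.

Put $\tau=1$ on the blocks $B_j$ with $j\equiv3\pmod4$, and $\tau=0$ elsewhere. Every initial cell and every block of even index has an even number of slots. For odd $j$, there are $(j-5)/2$ blocks to the right of $B_j$ in $U_1$, each with an odd number of slots. The shift of the ranks in $P$ is even. Hence

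$$\lambda\equiv\rho+\tau\pmod2. \tag{7}$$

*2. The steps $j=T,\dots,5$.* Fix such a step. The function $\theta$ of Table 2 is available by Proposition 8. Put $L=\theta(U_0)+\theta(U_1)$.

Each threshold lies between the endpoints of its cell. We have $C_1^+=b_e$ and $C_2^+=U_0^-$, while $P\cup C_3$ extends from $b_{N-3e+4}$ to $b_{N-e}$. So (5) and (6) give

$$L=t(C_1)+t(C_2)+\big(t(C_3)-t(P)\big)\le b_e+U_0^-+(b_{3e-4}-b_e).$$

The reservoir $U_0$ starts at $b_{2e}$ and has at least $T-1\ge e-4$ slots. Thus $b_{3e-4}\le U_1^-$, and

$$L\le U_0^-+U_1^-. \tag{8}$$

Let $V$ be the reservoir other than $U_{\bar j}$. Since $\theta(U_{\bar j})>U_{\bar j}^-$, inequality (8) gives $\theta(V)<V^-$. Together with the order of the blocks in $U_{\bar j}$, this proves condition 2 of Proposition 5. Condition 1 holds by the choice of thresholds.

For condition 3, note that $t(B_i)\ge U_{\bar i}^-$ for $i>j$. Therefore

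$$w_i\ge0\quad\text{if } \bar i\ne\bar j,\qquad w_i+w_{i+1}\ge U_0^-+U_1^--L\ge0\quad\text{if } j<i<T.$$

Group the terms of $w_{j+1}+\dots+w_{\rho(x)}$ in consecutive pairs, starting from the first. An unpaired last term has an index of parity opposite to $j$, so the whole sum is nonnegative. Moreover, $t(C)-x>0$ when $\rho(x)>j$. Condition 3 follows, and $z_T,\dots,z_5$ are built.

*3. Three kinds of available functions.* Call a point *old* if it has rank at least 5 or lies in $P$. By Proposition 8 and (1), the following functions are available:

$$\sigma=\sum_{i\ge5}z_i-\mathbf 1_{U_0}-\mathbf 1_{U_1}+2\cdot\mathbf 1_P=(\rho-4)_++2\cdot\mathbf 1_P,$$

$$\pi=\sum_{i\ge5}(-1)^{i+1}z_i+\mathbf 1_{U_0}-\mathbf 1_{U_1}=[\rho\ge5\text{ and }\rho\text{ is odd}].$$

We have $0<\sigma<T$ at old points, and $\sigma=0$ at the others.

Next, prescribe arbitrary thresholds $t(C)$ on the ordinary cells other than $P$. Use (2) with $j=4$, with $\theta=0$ on the reservoirs, and with $t(P)=\theta(P)$ determined by (5). By (3), we obtain an available function $h$ such that

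$$h(x)=t(C)-x\qquad\text{for every }x\in C\text{ that is not old.} \tag{9}$$

Every ordinary cell other than $P$ has at least four slots, so the thresholds used below exist.

*4. The first final neuron.* In (9), put the threshold just before the last four slots of $C$ if $\tau(C)=0$, and just before its last slot if $\tau(C)=1$. Let $z_4$ be the neuron defined by $h-M\sigma$. It vanishes at old points. At the other points, it equals 1 exactly when $\tau=0$ and $\rho=4$, or when $\tau=1$ and $1\le\rho\le4$.

For odd $i\ge5$ put $\eta_i=(-1)^{(i-5)/2}$, and define

$$\varphi=2z_4+\sum_{i\ge5,\ i\text{ odd}}\eta_iz_i-\mathbf 1_{U_1}+\mathbf 1_P+\frac\sigma T .$$

This function is available, since $-\mathbf 1_{U_1}+\mathbf 1_P$ satisfies (5). On a block $B_i$ of odd index we have $\eta_i-1=-2\tau$. Thus (1) gives

$$\varphi=2z_4-2\tau+\varepsilon+\mathbf 1_P+\frac\sigma T,\qquad \varepsilon(x)=\sum_{5\le i\le\rho(x),\ i\text{ odd}}\eta_i\in\{0,1\}.$$

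Call a point *active* if it is not old and $0\le\rho-\tau\le3$. All points fall into the following cases.

| Point | Value of $\varphi$ |
|---|---|
| active, so that $z_4=\tau$ | $0$ |
| old, $\tau=0$ | in $(0,3)$ |
| old, $\tau=1$ | in $(-2,0)$ |
| not old, $\tau=0$, $\rho=4$ | $2$ |
| not old, $\tau=1$, $\rho=0$ | $-2$ |

At active points we also have $\pi=0$. At inactive points the rank is 0 or at least 4, so $\rho\equiv\pi\pmod2$. By (7), $\lambda\equiv\pi+\tau\pmod 2$ at these points.

*5. The last three neurons.* For $j=3,2,1$, let $h_j$ be the function (9) with the threshold just before the last $j+\tau(C)$ slots of each cell $C$. At an active point, $h_j$ is positive if $\rho-\tau\ge j$ and negative otherwise. Define

$$z_3=[h_3-M(\varphi+3\pi)>0],\qquad z_2=[h_2-M\varphi>0],$$

$$g=3\pi-\varphi+7z_3-6z_2 .$$

The functions $\varphi+3\pi$ and $\varphi$ vanish exactly at the active points. The previous table therefore yields:

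| Point | $z_3$ | $z_2$ | $g$ | $\lambda$ |
|---|---|---|---|---|
| inactive, $\tau=0$, $\pi=0$ | 0 | 0 | $-\varphi<0$ | 0 |
| inactive, $\tau=0$, $\pi=1$ | 0 | 0 | $3-\varphi>0$ | 1 |
| inactive, $\tau=1$, $\pi=0$ | 1 | 1 | $1-\varphi>0$ | 1 |
| inactive, $\tau=1$, $\pi=1$ | 0 | 1 | $-3-\varphi<0$ | 0 |
| active, $\rho-\tau=3$ | 1 | 1 | $1$ | 1 |
| active, $\rho-\tau=2$ | 0 | 1 | $-6$ | 0 |
| active, $\rho-\tau=1$ | 0 | 0 | $0$ | 1 |
| active, $\rho-\tau=0$ | 0 | 0 | $0$ | 0 |

In the last two rows, $h_1$ is positive and negative respectively. So $h_1+Mg$ defines a neuron with output $\lambda$. The total height is $5+(T-4)+4=k$. □

**Proof of Theorem 10:**

General position follows from the Vandermonde determinant. Put $x_j=\gamma(\Lambda^j)$ and $K=2rn\cdot n!$. Since $W_r(k)\ge k$, we may assume that $k\le n$.

Assign each of the $n-1$ pairs $(x_j,x_{j+1})$ to the first neuron whose outputs at the two points differ. It suffices to show that neuron $i$ receives at most $r-1+i$ pairs, because these numbers add up to $W_r(k)$.

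*1. Chains.* Fix a neuron $i$ that receives at least one pair. Write

$$f_i(x_j)=Q(\Lambda^j)-\omega^{\mathrm T}v(x_j),\qquad Q(\xi)=\sum_{m=1}^ru_m\xi^m,$$

where $v=(1,y_1,\dots,y_{i-1})\in\{0,1\}^i$. Group the pairs assigned to this neuron into maximal chains of consecutive pairs, numbered from left to right. Let chain $a$ run from $x_{\alpha_a}$ to $x_{\beta_a}$, and let $g_a=\beta_a-\alpha_a$ be its number of pairs. By maximality, $\alpha_{a+1}\ge\beta_a+1$.

On chain $a$, the vector $v$ has a constant value $v_a$, and the signs of $f_i$ alternate. In particular $Q\ne0$. Put $c_a=\omega^{\mathrm T}v_a$. Then $Q-c_a$ has at least $g_a$ distinct zeros in $(\Lambda^{\alpha_a},\Lambda^{\beta_a})$. By Rolle's theorem, $Q'$ has at least $g_a-1$ zeros there.

*2. Circles on which one term dominates.* For $R>0$ let $D(R)=\max_m|u_m|R^m$. Call $R$ *regular* if one of the terms $|u_m|R^m$, of index $m=\nu(R)$, exceeds $2r^2$ times each of the others.

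Two given nonzero terms are within a factor $2r^2$ of each other only when $\log R$ lies in an interval of length at most $2\log(2r^2)$. So the logarithms of the irregular radii form a set of measure less than $r^2\log(2r^2)=\log(\Lambda/K)$. We can therefore choose regular radii

$$R_j\in(K\Lambda^j,\Lambda^{j+1}),\qquad 0\le j\le n.$$

Let $R$ be regular. On the complex circle $|\xi|=R$, the terms of index $m\ne\nu(R)$ have total modulus less than $D(R)/2$, both in $Q(\xi)$ and in $\xi Q'(\xi)$. By Rouché's theorem, $\xi Q'(\xi)$ has exactly $\nu(R)$ zeros in $|\xi|<R$, counted with multiplicity. The same holds for $Q-c$ whenever $|c|\le D(R)/2$. In particular, $\nu$ is nondecreasing on regular radii.

*3. Counting zeros.* Put $\Delta_a=\nu(R_{\beta_a})-\nu(R_{\alpha_a-1})$. The annuli $R_{\alpha_a-1}<|\xi|<R_{\beta_a}$ are disjoint and $1\le\nu\le r$, so $\sum_a\Delta_a\le r-1$.

The annulus of chain $a$ contains $(\Lambda^{\alpha_a},\Lambda^{\beta_a})$. Counting the zeros of $\xi Q'(\xi)$ in it gives $g_a\le\Delta_a+1$. Call chain $a$ *high* if $|c_a|>D(R_{\alpha_a-1})/2$. If it is not high, we may count the zeros of $Q-c_a$ instead, since $D$ is increasing, and this gives $g_a\le\Delta_a$. Hence

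$$\sum_ag_a\le r-1+(\text{number of high chains}).$$

*4. There are at most $i$ high chains.* Suppose that there are more. Then, for some high chain $a$, the vector $v_a$ is a linear combination of at most $i\le n$ linearly independent vectors $v_b$ with $b<a$. All entries are 0 or 1, so by Cramer's rule the coefficients have modulus at most $n!$. The same combination expresses $c_a$ in terms of the $c_b$.

Put $R=R_{\alpha_a-1}$. For $b<a$ we have $c_b=Q(\xi)$ for some $\xi$ with $0<\xi<\Lambda^{\beta_b}<R/K$. Since $Q$ has no constant term, $|c_b|\le rD(R)/K$. Consequently

$$|c_a|\le n\cdot n!\cdot\frac{rD(R)}K=\frac{D(R)}2,$$

which contradicts the assumption that chain $a$ is high. □

**Proof of Theorem 11:**

Theorem 10 gives both lower bounds. If $k=\kappa_1(n+31)$, then $n\le k(k+1)/2-30$, and Theorem 9 gives $H_1(n)\le k$.

Now let $k=\kappa_r(n)$. The size $p$ of the smaller class satisfies $2p\le W_r(k)+1$. Two cases are possible.

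1. If $k=2q-1$, then $2p\le(2q-1)(r+q-1)+1\le2qr+2q(q-1)$. Theorem 7 gives height at most $2q+2=k+3$.
2. If $k=2q$, then $2p\le2qr+q(2q-1)+1\le2qr+2q^2$. Theorem 7 gives height at most $2q+3=k+3$.

Finally, $\kappa_1(n)=k$ exactly when $k(k-1)/2+2\le n\le k(k+1)/2+1$. The bounds $\kappa_1(n)$ and $\kappa_1(n+31)$ agree except at the last 31 or fewer of these values. There are thus at most $31\kappa_1(m)=O(\sqrt m)$ exceptions with $n\le m$. If $n\ge437$, then $k=\kappa_1(n)\ge30$, so $W_1(k+1)\ge W_1(k)+31\ge n+30$, and $\kappa_1(n+31)\le k+1$. □
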